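# A Logarithmic Threshold for Adaptive Estimation of Directional Trend in a Spherical Cap

Claude

*Autonomous unpublished manuscript*

Each of $n$ unknown directions in $R^p$, with $p\ge2$ fixed, is measured once with Fisher-Langevin error of unknown precision $\kappa$. The directions lie within a known angle $\alpha<\pi$ of a known pole, but their trend need not be smooth. We ask when an estimator of the mean vectors can match the quadratic risk of the best monotone shrinkage estimator to within $o(1/\kappa)$. The answer is governed by constants $0<\gamma_-(\alpha)\le\gamma_+(\alpha)<\infty$. If $1\le\kappa\le\gamma\log n$ with $\gamma<\gamma_-$, monotone shrinkage tuned by a mixture likelihood estimator of $\kappa$ succeeds uniformly. If $\kappa$ may be as large as $\gamma\log n$ with $\gamma>\gamma_+$, no estimator matches the oracle of the first-difference or second-difference basis, and dispersion cannot be estimated with uniformly vanishing relative error. As $\alpha\to0$, both constants are asymptotic to $\pi/[2\alpha\log(1/\alpha)]$. For precisions of smaller order than $\log n$, we find the minimax error in estimating dispersion, with the exact constant in its exponent.

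*AMS classification:* 62H11, 62C20

*Keywords and phrases:* directional data, monotone shrinkage, unknown dispersion, minimax regret, mixture likelihood, weighted polynomials.

## 1. INTRODUCTION

Suppose that the paleomagnetic north pole is located once in each of $n$ successive epochs. Model the measurements as independent unit vectors $y_i$, where $y_i$ has a Fisher-Langevin distribution with mean direction $\mu_i$ and unknown precision $\kappa$. Beran (2000) estimated the mean vectors $\eta_i=\mathrm E(y_i)$ by shrinking the data monotonically in an orthogonal basis, choosing the shrinkage to minimize estimated risk. He argued that this procedure asymptotically matches the oracle, which minimizes true risk, without any assumption of smoothness.

Smoothness enters nevertheless, through the estimated risk. Hypothesis (45) of his theorem requires that

$$\kappa\,\mathrm E|\hat\kappa^{-1}-\kappa^{-1}|\to0\tag{1}$$

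uniformly. His estimator of the dispersion $\kappa^{-1}$ is justified under his condition (29),

$$\kappa n^{-1}\sum_{i=2}^n|\eta_i-\eta_{i-1}|^2\to0.\tag{2}$$

This paper studies how far one can go without (2). Some restriction is necessary, because independent uniformly distributed $\mu_i$ make the data uniform whatever $\kappa$ may be. We suppose only that the trend stays within a known angle $\alpha<\pi$ of a known pole. Inside that cap, which may cover nearly the whole sphere, it can jump arbitrarily.

We find that adaptation is possible when $\kappa$ is bounded by a small multiple of $\log n$, and impossible when $\kappa$ may be a large multiple. Beran's conclusion thus survives the removal of (2) for noisy measurements, but fails for precise ones. For small caps, the transition occurs at

$$\kappa\approx\frac{\pi\log n}{2\alpha\log(1/\alpha)},\tag{3}$$

up to a factor that tends to one as $\alpha\to0$. Section 2 constructs the estimators. Section 3 shows how dispersion can be disguised as trend, and Section 4 measures how good the disguise can be inside a cap. The theorems are in Section 5.

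The closest earlier work treats normal errors. Matias (2002) and Butucea and Matias (2005) estimated the noise level in convolution models. For bounded normal means, Kotekal (2024) found the minimax error in the variance to be of order $\log\log n/\log n$. In our model, at fixed precision, the error is smaller than every power of $1/\log n$. Hiding variance in the means by moment matching is a device of Wang, Brown, Cai and Levine (2008); see also Shen, Gao, Witten and Han (2020). Jin, Mackey and Syrgkanis (2025) showed, in a different problem, that non-normal errors can make a nuisance function less harmful. Beran (2016) extended his directional smoothers, again working through a consistent estimator of dispersion.

## 2. CONSTRUCTION OF ESTIMATORS

Throughout, $q=p-1$ and $n\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on $p$ unless otherwise indicated.

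### 2.1. Trends, Risks and Regret

Let $\sigma$ be the uniform probability on the unit sphere and let $\nu_0$ be the pole. The Fisher-Langevin density with respect to $\sigma$ is

$$g_{\mu,\kappa}(y)=e^{\kappa\mu\cdot y}/w(\kappa),\qquad w(r)=\int e^{r\nu_0\cdot y}\,\sigma(dy).$$

Put $A=w'/w$ and $v=1-A^2$. Then $\eta_i=A(\kappa)\mu_i$ and $\mathrm E|y_i-\eta_i|^2=v(\kappa)$. Standard Bessel asymptotics (see Mardia and Jupp (2000)) give, for $\kappa\ge1$,

$$w(\kappa)\asymp\kappa^{-q/2}e^\kappa,\quad 1-A(\kappa)\asymp\kappa^{-1},\quad A'(\kappa)\asymp\kappa^{-2},\quad \mathrm E\,e^{\kappa|y_i-\mu_i|^2/4}\le C.\tag{4}$$

Let $Y$ and $H$ be the $n\times p$ matrices with rows $y_i$ and $\eta_i$. The loss of an estimator $\hat H$ is $n^{-1}|\hat H-H|^2$, in Euclidean matrix norm, and its risk is $R(\hat H)$. For an orthogonal matrix $U$, let $z_k$ and $\xi_k$ be the rows of $U'Y$ and $U'H$. The candidate estimators are $U\operatorname{diag}(f)U'Y$, where $1\ge f_1\ge\dots\ge f_n\ge0$. Candidate $f$ has loss $L(f)$ and exact risk

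$$\rho(f)=\operatorname{ave}_k[v(\kappa)f_k^2+|\xi_k|^2(1-f_k)^2].$$

The oracle risk is $\tau=\min_f\rho(f)$.

For $0<\alpha<\pi$, write

$$x(\nu)=|\nu-\nu_0|,\qquad s=2\sin(\alpha/2).$$

The *cap* is the set $\{x\le s\}$, and $\mathcal C(\alpha)$ is the class of all trends in the cap. For a class $\mathcal M$ of trends and $\lambda=\lambda_n\ge2$, define the minimax regret and the minimax dispersion error by

$$\mathcal R_n(\mathcal M)=\inf_{\hat H}\sup\kappa[R(\hat H)-\tau],\qquad \mathcal D_n(\mathcal M)=\inf_{\hat\kappa}\sup\kappa\,\mathrm E|\hat\kappa^{-1}-\kappa^{-1}|.\tag{5}$$

The suprema run over trends in $\mathcal M$ and $\kappa\in[\lambda/2,\lambda]$. Our lower bounds therefore hold even when $\kappa$ is known to within a factor of two. Our estimators use only that $\kappa\in[1,\lambda]$.

In lower bounds for $\mathcal R_n$, we assume that the constant vector lies in the span of the first two columns of $U$. This holds for both of Beran's bases, which are eigenbases of the first-difference and second-difference penalties. The upper bounds hold for every $U$.

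### 2.2. Choice of Precision and Shrinkage

Call a function or measure *zonal* if it is invariant under the orthogonal maps that fix $\nu_0$. Let $\mathcal G$ be the set of zonal probabilities on the cap, and write $g_{G,r}=\int g_{\mu,r}\,G(d\mu)$. In the manner of Kiefer and Wolfowitz (1956), let $(\hat G,\hat\kappa)$ maximize $\prod_i g_{G,r}(y_i)$ over the compact set $\mathcal G\times[1,\lambda]$. With $\hat v=v(\hat\kappa)$, let $\hat H_{Mon}$ be the candidate that minimizes

$$\hat\rho(f)=\operatorname{ave}_k[\hat vf_k^2+(|z_k|^2-\hat v)(1-f_k)^2].$$

Write $h(g,g')=\|\sqrt g-\sqrt{g'}\|_{L^2(\sigma)}$. Let $\bar G$ be the zonal average of the empirical distribution of the $\mu_i$. The next two lemmas adapt arguments of Zhang (2009) and of Beran and Dümbgen (1998), respectively.

*Lemma 1.* If $\lambda\le\gamma\log n$, then for every trend in $\mathcal C(\alpha)$ and every $\kappa\in[1,\lambda]$, with probability at least $1-1/n$,

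$$h^2(g_{\hat G,\hat\kappa},g_{\bar G,\kappa})\le C_\gamma n^{-1}\log^2n.\tag{6}$$

*Proof.* Every density in the family lies between $n^{-2\gamma}$ and $n^\gamma$. By truncating the exponential series, it is within $n^{-2\gamma-2}$ of a polynomial in $\nu_0\cdot y$ of degree at most $C_\gamma\log n$. A volume argument then gives a subfamily of cardinality at most $\exp(C_\gamma\log^2n)$ that approximates every log density uniformly to within $1/n$.

Put $\bar g=g_{\bar G,\kappa}$. The approximant $g$ of the maximizer satisfies $\prod_i(g/\bar g)(y_i)\ge e^{-1}$. For fixed zonal $g$, Markov's inequality and the arithmetic-geometric mean inequality bound the probability of this event by

$$e^{1/2}\prod_i\mathrm E\sqrt{(g/\bar g)(y_i)}\le e^{1/2}\Big(\int\sqrt{g\bar g}\,d\sigma\Big)^n\le e^{1/2-nh^2(g,\bar g)/2}.$$

A union bound gives (6). $\square$

*Lemma 2.* For every trend, every $U$ and every $\kappa\ge1$,

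$$\kappa[R(\hat H_{Mon})-\tau]\le C\big[\mathrm E|\hat\kappa-\kappa|+(\kappa/n)^{1/2}\log n\big].\tag{7}$$

*Proof.* With $\zeta_k=z_k-\xi_k$ and $v=v(\kappa)$,

$$\begin{aligned}\hat\rho(f)-\rho(f)&=\operatorname{ave}_k[(\hat v-v)(2f_k-1)+(1-f_k)^2(|\zeta_k|^2-v+2\xi_k\cdot\zeta_k)],\\ L(f)-\rho(f)&=\operatorname{ave}_k[f_k^2(|\zeta_k|^2-v)-2f_k(1-f_k)\xi_k\cdot\zeta_k].\end{aligned}$$

For a block $B$ of indices, $\sum_B|\zeta_k|^2$ is a quadratic form in the independent centered vectors $y_i-\eta_i$. Its matrix is a projection of rank $|B|$, so its variance is at most $C|B|/\kappa^2$ by (4). The variance of $\sum_B\xi_k\cdot\zeta_k$ is at most $v\sum_B|\xi_k|^2$, and $\sum_k|\xi_k|^2\le n$.

Each initial segment of indices is a union of at most one dyadic block of each size. Hence the maximal absolute partial sums of $|\zeta_k|^2-v$ and of $\xi_k\cdot\zeta_k$ have expectations at most $C(n/\kappa)^{1/2}\log n$. The weights in the display lie in $[0,1]$ and have total variation at most one, so summation by parts applies uniformly in $f$. By (4), $\kappa|\hat v-v|\le C|\hat\kappa-\kappa|$. Finally, the loss of $\hat H_{Mon}$ is at most $\tau+2\sup_f|\hat\rho-\rho|+\sup_f|L-\rho|$. $\square$

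## 3. DISPERSION DISGUISED AS TREND

### 3.1. The Transfer Kernel

Define $F_r\phi(\mu)=\int\phi\,g_{\mu,r}\,d\sigma$. By the Funk-Hecke formula, $F_r$ multiplies spherical harmonics of degree $l$ by

$$A_l(r)=\frac{I_{l+p/2-1}(r)}{I_{p/2-1}(r)}\ge e^{-r}\Big(\frac r{2(l+p)}\Big)^l.\tag{8}$$

The inequality keeps the first term of the Bessel series in the numerator.

A Fisher-Langevin law is a mixture of more concentrated ones. This fact is implicit in the description of these laws by Brownian hitting distributions; see Kent (1978) and Pitman and Yor (1981). We need two-sided estimates for the tail of the mixing law.

*Lemma 3.* For $0\le a<b$, there is an orthogonally equivariant Markov kernel $K=K_{a,b}$ on the sphere such that

$$\int g_{\nu,b}\,K(\mu,d\nu)=g_{\mu,a}.\tag{9}$$

These kernels satisfy $K_{a,b}K_{b,b'}=K_{a,b'}$. With $d=b-a$,

$$\int|\nu-\mu|^2K(\mu,d\nu)=2\Big(1-\frac{A(a)}{A(b)}\Big),\qquad \int w(b|\nu-\mu|)\,K(\mu,d\nu)\le e^{2d}.\tag{10}$$

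If $b\ge1$ and $d\le\max(1,b/2)$, then

$$K(\mu,d\nu)\ge\min(d,1)\,e^{-b|\nu-\mu|-C\sqrt b}\,\sigma(d\nu).\tag{11}$$

*Proof.* For continuous $\phi$, let $u$ solve $\Delta u=u$ in the ball $|X|<b$, with $u(b\nu)=\phi(\nu)$. Set

$$K\phi(\mu)=u(a\mu)w(b)/w(a).$$

This operator is positive by the maximum principle. The solution $w(|X|)/w(b)$ shows that $K1=1$, and the solution $e^{X\cdot y}/w(b)$ gives (9). Thus $KF_b=F_a$, and $K$ multiplies harmonics of degree $l$ by $A_l(a)/A_l(b)$. This proves the composition rule, the equality in (10), and self-adjointness in $L^2(\sigma)$. Multiplying (9) by $w(b)e^{-b\mu\cdot y}$ and integrating in $y$ shows that the second integral in (10) equals $w(b)w(d)/w(a)\le e^{2d}$.

To prove (11), take $\phi>0$. The mean of $u$ over a sphere of radius $R$ about $X$ is $w(R)u(X)$. Its integral over the ball is therefore proportional to $W(R)u(X)$, where $W(R)=\int_0^Rr^qw(r)\,dr=R^qw'(R)$. Comparison of nested balls gives $u(X)W(R)\ge u(X')W(R-|X-X'|)$. Consequently, at depth $R=b-|X|\ge1$,

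$$|\nabla\log u(X)|\le W'(R)/W(R)=1/A(R)\le1+C/R.$$

Suppose that $d\ge1$. Join $a\mu$ to $a\nu$ by moving radially to radius $\min(a,b-\sqrt b)$, then along a chord, then radially back. The gradient bound yields

$$K\phi(\mu)\ge e^{-C\sqrt b}\chi(\nu)K\phi(\nu),\qquad \chi(\nu)=e^{-b|\nu-\mu|}.$$

Integrate in $\nu$ and use self-adjointness to get $K\phi(\mu)\ge e^{-C\sqrt b}\int\phi\,K\chi\,d\sigma$. The second moment in (10) is at most $C/b$, so the triangle inequality and Jensen's inequality give $K\chi\ge e^{-C\sqrt b}\chi$. This proves (11) for $d\ge1$.

If $d<1$, observe that $u(X)\cos t$ is positive and harmonic in the unit ball of $R^{p+1}$ centered at $((b-1)\mu,0)$. Harnack's inequality gives $u(a\mu)\ge2^{-p}d\,u((b-1)\mu)$. Hence $K_{a,b}\ge cdK_{b-1,b}$, and the preceding case applies. $\square$

### 3.2. Confounding

Say that a sequence of classes $\mathcal M$ is *confounded* if it contains the constant trend $\nu_0$ and the following holds for some fixed $\theta\in(0,1/2]$. With $a=(1-\theta)\lambda$ and $b=\lambda$, some prior on $\mathcal M$ makes the law of $Y$ at precision $b$ differ by $o(1)$, in total variation, from its law under the constant trend at precision $a$.

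*Lemma 4.* If $\mathcal M$ is confounded, then $\liminf\mathcal D_n(\mathcal M)>0$ and $\liminf\mathcal R_n(\mathcal M)>0$.

*Proof.* The two-point argument gives $\mathcal D_n\ge\frac12a(a^{-1}-b^{-1})(1-o(1))\to\theta/2$.

Write $\|X\|^2=\lambda n^{-1}|X|^2$, and let $H_0$ be the mean matrix of the constant trend at precision $a$. Under that trend, $\|Y-H_0\|^2=\lambda v(a)+o_P(1)$ by (4) and Chebyshev's inequality. The same then holds under the prior, where also $\|Y-H\|^2=\lambda v(b)+o_P(1)$. By (4), these two centers are bounded and differ by at least $c\theta$. Hence $S=\|H-H_0\|^2\ge c\theta^2$ with prior probability tending to one.

Suppose that some estimators have maximum regret at most $o(1)$ along a subsequence. The candidate $f=(1,1,0,\dots,0)$ shows that $\lambda\tau\le C/n$ at $H_0$. Thus $\|\hat H-H_0\|\to0$ in probability under $H_0$, and therefore under the prior. We can then select trends in $\mathcal M$ for which $S\ge c\theta^2$ and the same convergence holds. For these trends, $\lambda R(\hat H)\ge(1-o(1))S$.

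Put $V=\lambda v(b)\le C$. The candidate with $f_1=f_2=1$ and all other components equal to $S/(S+V)$ gives $\lambda\tau\le2V/n+SV/(S+V)$. The regret is thus at least $S[S/(S+V)-o(1)]-o(1)$. This stays bounded away from zero, a contradiction. $\square$

## 4. DISTANCES BETWEEN MIXTURES

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $x^2=2(1-\nu_0\cdot\nu)$. It is spanned by zonal harmonics, so $F_b$ and $K_{a,b}$ preserve it.

Suppose that $Q\in\mathcal P_j$ is nonpositive on the cap and that $K_{b-d,b}Q\ge1$ on the whole sphere. By the composition rule, $K_{a,b}Q\ge1$ for all $a\le b-d$. Put $\psi=F_b^{-1}Q$. For $G,G'\in\mathcal G$, $g=g_{G,a}$, $g'=g_{G',b}$ and $h=h(g,g')$,

$$1\le\int\psi(g-g')\,d\sigma\le2h\|\psi\|_{L^2(g')}+h^2\|\psi\|_\infty.\tag{12}$$

The second inequality uses $g-g'=2\sqrt{g'}(\sqrt g-\sqrt{g'})+(\sqrt g-\sqrt{g'})^2$. Below, $T_j$ denotes the Chebyshev polynomial of degree $j$.

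### 4.1. Arbitrary Caps

*Lemma 5.* Let $\beta=\cot^2(\alpha/4)$ and let $j\ge b\ge1$, with $j$ an integer.

(a) If $1\le a<b$ and $\min(b-a,1)\ge j^qe^{Cb}\beta^{-j}$, then $h(g_{G,a},g_{G',b})\ge(b/C_\alpha j)^j$ for all $G,G'\in\mathcal G$.

(b) If $b\ge2$ and $a=b-cj^{-5}\beta^{-j}$, then $h(g_{G,a},g_{G',b})\le(Cb/j)^j$ for some $G,G'\in\mathcal G$.

*Proof.* Put $P_l=T_{2l}(x/s)\in\mathcal P_l$. Then $|P_l|\le1$ on the cap and $P_l\ge-1$ everywhere. The maximum of $P_l$ occurs at $-\nu_0$ and lies in $[\beta^l/2,\beta^l]$.

(a) By Bernstein's inequality, $P_j\ge\beta^j/4$ within angle $1/(2j)$ of $-\nu_0$. Hence $\int(P_j+1)\,d\sigma\ge cj^{-q}\beta^j$. With $d=\min(b-a,1)$, inequality (11) and the hypothesis give $K_{b-d,b}(P_j+1)\ge3$. Thus (12) applies to $Q=P_j-1$. On $\mathcal P_j$ the supremum norm is at most $(j+1)^{p/2}$ times the $L^2(\sigma)$ norm, so (8) gives $\|\psi\|_\infty\le(C_\alpha j/b)^j$. Since $h\le2$, the assertion follows.

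(b) Choose $G$ so that $2x^2/s^2-1$ has the arcsine law on $[-1,1]$. The $P_l$ are then orthogonal, with squared norm $1/2$ for $l\ge1$. Markov's polynomial inequality bounds the first two derivatives of $P_l$, as a function of $\nu_0\cdot\nu$, by $l^4\beta^l$. Taylor's formula and (10) give $|KP_l-P_l|\le Cl^4\beta^l(b-a)$, where $K=K_{a,b}$.

The same bound holds for $|c_l|$, where $c_l=\int KP_l\,dG$. For small $c$, therefore,

$$dG'=\Big(1+2\sum_{l=1}^jc_lP_l\Big)dG$$

defines a member of $\mathcal G$ that agrees with $GK$ on $\mathcal P_j$. Both measures are zonal, so they agree on all polynomials in $\nu$ of degree at most $j$. By (9) and the exponential series,

$$|g_{G,a}-g_{G',b}|\le 2e^bb^j/[j!\,w(b)].$$

Since $g_{G',b}\ge e^{-b}/w(b)$, we obtain $h^2\le4e^{3b}(b^j/j!)^2\le(Cb/j)^{2j}$. $\square$

### 4.2. Small Caps

Lemma 3 shows that the transfer kernel decays like $e^{-bx}$. The constant in (3) comes from the potential theory of this weight, due to Mhaskar and Saff (1984) and Rakhmanov (1984). We derive the part that we need.

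Let $\Gamma(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$. For real $z$, we have $|T_N(z)|\le e^{N\Gamma(z)}$, and $T_N(z)\ge\frac12e^{N\Gamma(z)}$ if $z\ge1$. Define

$$V_s(z)=\frac2\pi\int_0^s\Gamma(z/u)\,du.$$

This function is continuous, harmonic off $[-s,s]$, and equal to $(2s/\pi)\log|z|+O(1)$ at infinity. Because $\int_0^1\Gamma(1/u)\,du=\pi/2$,

$$V_s(x)=|x|\ \text{ for }|x|\le s,\qquad x-V_s(x)=\frac2\pi\int_s^x\Gamma(x/u)\,du\ \text{ for }x>s.\tag{13}$$

Put $\ell(s)=(2/\pi)s\log(1/s)$. In the next two lemmas, $0<\epsilon\le1/4$ is fixed, then $s$ is fixed below a sufficiently small $s_0(\epsilon)$, and then $b$ is taken sufficiently large. The constants $C$ do not depend on $s$ or $\epsilon$, but $O$-terms may.

*Lemma 6.* There is $c_1=c_1(s,\epsilon)>0$ such that, for $1\le a\le b-e^{-c_1b}$ and all $G,G'\in\mathcal G$,

$$h^2(g_{G,a},g_{G',b})\ge\exp[-(1+4\epsilon)b\,\ell(s)].$$

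*Proof. Construction of a polynomial.* Since $\Gamma$ has infinite right derivative at $1$, we can choose $x_1\in(s,1)$ so that

$$4c_1=\epsilon s\,\Gamma(x_1/s)-2(x_1-s)>0.$$

With $u_i=is/m$, the Riemann sums $V^{(m)}(x)=\frac{2s}{\pi m}\sum_{i=1}^m\Gamma(x/u_i)$ are at most $V_s(x)$ for real $x$, and $V^{(m)}(s)\to s$. Fix $m$ so that $(1+\epsilon)[s-V^{(m)}(s)]\le c_1$. Let $N=\lfloor(1+\epsilon)bs/(\pi m)\rfloor$ and $N'=\lfloor\epsilon bs/2\rfloor$, and set

$$Q(x)=e^{-(1+\epsilon)bs}\,(x^2/s^2-1)\,T_{N'}(x/s)^2\prod_{i=1}^mT_N(x/u_i)^2.$$

Then $Q\in\mathcal P_j$ with $j=1+N'+mN$, and

$$bs/\pi\le j\le(1+3\epsilon)bs/\pi\le bs.\tag{14}$$

By (13), $-e^{-(1+\epsilon)b(s-x)}\le Q\le0$ on $[0,s]$. On $[s,2]$, $Q$ is nonnegative and increasing, and

$$\log Q(x_1)\ge b[2(x_1-s)+3c_1]-O(1).\tag{15}$$

*Action of the kernel.* Let $K=K_{b-d,b}$ with $d=e^{-c_1b}$. Let $\delta(\mu)\le s$ be the Euclidean distance from $\mu$ to $\{x\ge s\}$. On the cap, $\delta\le(s-x)/\cos(\alpha/2)\le(1+\epsilon)(s-x)$. Hence the negative part of $Q$ satisfies $Q_-\le e^{-b\delta}$ everywhere. Since $\delta$ is 1-Lipschitz, (4) and (10) give

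$$KQ_-(\mu)\le Cb^{q/2}e^{-b\delta(\mu)}.$$

The set $\{x\ge x_1\}$ contains a cap of angular radius $1/b$ whose points all lie within distance $\delta(\mu)+2(x_1-s)+2/b$ of $\mu$. By (11) and (15),

$$KQ_+(\mu)\ge e^{2c_1b-O(\sqrt b)}e^{-b\delta(\mu)}.$$

Thus $KQ\ge e^{-bs}$ on the whole sphere, and (12) applies with $\psi=e^{bs}F_b^{-1}Q$.

*Size of $\psi$.* Use the submultiplicative norm $\|\sum_l c_lx^{2l}\|_*=\sum_l|c_l|s^l$. Since $|Q|\le1$ on $[-s,s]$, the maximum principle gives $|Q(z)|\le e^{2j\Gamma(z/s)}\le C^j$ on $|z|=s$. Cauchy's inequality then gives $\|Q\|_*\le(C/s)^j$. We claim that the operator norm on $\mathcal P_j$ satisfies

$$\|F_b^{-1}\|_*\le C^j.\tag{16}$$

Let $\nu$ have law $K_{r,r+1}(\mu,\cdot)$ with $r\ge b$, and put $t=|\nu-\mu|$ and $x=x(\mu)$. The law of $t$ does not depend on $\mu$. By the spherical law of cosines,

$$x(\nu)^2=x^2+t^2(1-x^2/2)-2\omega\,[x^2t^2(1-x^2/4)(1-t^2/4)]^{1/2}.$$

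Here $\omega$ is distributed as one coordinate of a uniform unit vector in $R^q$, independently of $t$. As polynomials in $x^2$, the second term has norm at most $4t^2$ and the bracket has norm at most $4st^2$. Expand the $l$-th power and average over $\omega$, which removes odd powers. This gives

$$\begin{aligned}\|\mathrm E_\omega x(\nu)^{2l}-x^{2l}\|_*&\le\tfrac12[(\sqrt s+2t)^{2l}+(\sqrt s-2t)^{2l}]-s^l\\&\le s^l[\cosh(4lt/\sqrt s)-1].\end{aligned}$$

For $0\le\zeta\le1/2$ and $u\ge0$, we have $\cosh(\zeta u)-1\le C\zeta^2[w(u)-1]$. By (14), this applies with $\zeta=4j/[(r+1)\sqrt s]\le4\sqrt s$. Hence (10) yields

$$\|K_{r,r+1}-I\|_*\le Cj^2/(r^2s)\le Cs\le1/2.$$

Now $F_b=K_{b,b+1}\cdots K_{b+M-1,b+M}F_{b+M}$, and $F_{b+M}\to I$ on $\mathcal P_j$ as $M\to\infty$. Inverting each factor gives $\|F_b^{-1}\|_*\le\exp[Cj^2/(bs)]$, which proves (16).

It follows that $|\psi|\le(C/s)^j\max(1,x^2/s)^j$, so $\|\psi\|_\infty\le(C/s)^{2j}$. If $y$ has density $g_{\mu,b}$ with $\mu$ in the cap, then $x(y)\le s+|y-\mu|$. By (4) and (14),

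$$\mathrm E|y-\mu|^{4j}\le C(2j)!(4/b)^{2j}\le(Cs)^{2j}.$$

Therefore $\|\psi\|_{L^2(g')}\le(C/s)^j$, and (12) gives $h\ge(s/C)^j$. For small $s$, (14) completes the proof. $\square$

*Lemma 7.* There is $\theta=\theta(s,\epsilon)\in(0,1/2]$ such that, for $a=(1-\theta)b$, some $G\in\mathcal G$ satisfies

$$h^2(g_{\nu_0,a},g_{G,b})\le\exp[-(1-2\epsilon)b\,\ell(s)].$$

*Proof. Construction of a prior.* Put $s'=(1-\epsilon)s$ and $4\theta=s-V_{s'}(s)\in(0,s]$. Let $K$ now denote the measure $K_{a,b}(\nu_0,\cdot)$. Set $J=\lfloor bs'/(2\pi)\rfloor$ and $j=2J+1$, so that $bs/(2\pi)\le j\le bs$.

Let $G$ be the zonal probability under which $x^2$ follows the $(J+1)$-point Gauss quadrature rule for its law under $K$. Then $G$ and $K$ agree on $\mathcal P_j$. To show that $G\in\mathcal G$, it suffices to prove

$$\int(s^2-x^2)P^2\,dK>0\quad\text{for all nonzero }P\in\mathcal P_J,\tag{17}$$

because $P$ may be chosen to vanish at all nodes but one.

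Normalize $P$ so that the maximum of $P^2e^{-bx}$ on $[0,s']$ is one, attained at $x_0$. The degree of $P^2$ in $x$ is at most $2bs'/\pi$. Thus $\log|P^2|-bV_{s'}$ is subharmonic off $[-s',s']$, bounded above at infinity, and nonpositive on that segment. The maximum principle and (13) give $P^2\le e^{bx-4\theta b}$ for $x\ge s$. By (10), the region $x>s$ contributes at most $Cb^{q/2}e^{-2\theta b}$ to (17) in absolute value.

By Markov's polynomial inequality, $P^2\ge e^{bx_0}/2$ on a subinterval of $[x_0,x_0+1/b]$ of length $cb^{-3}$. The corresponding zone has $\sigma$-measure at least $cb^{-3q}$. By (11), the region $x\le s$ therefore contributes at least $e^{-O(\sqrt b)}$. This proves (17).

*Distance between the densities.* Write $g=g_{\nu_0,b}$ and let $\|\cdot\|$ be the norm of $L^2(g)$. Let $\Phi_x(y)$ be the average of $e^{b(\nu-\nu_0)\cdot y}$ over the points $\nu$ with $x(\nu)=x$. By (9),

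$$(g_{G,b}-g_{\nu_0,a})/g=\int\Phi_x\,d(G-K).\tag{18}$$

With $t=\nu_0\cdot y$ and $\omega$ as before,

$$\Phi_x(y)=e^{-bx^2t/2}\,\mathrm E_\omega\cosh\big(b\omega x\sqrt{(1-x^2/4)(1-t^2)}\big),$$

which is entire in $x^2$. For complex $|x|\le\sqrt s$,

$$|\Phi_x(y)|^2\le\exp(bs+4b\sqrt s\,|y-\nu_0|)\le\exp(17bs+b|y-\nu_0|^2/4).$$

So $\|\Phi_x\|\le C^j$ there, by (4), and the Taylor coefficient of $x^{2l}$ has norm at most $C^js^{-l}$. For real $x\in[0,2]$, the identity $|2\nu-\nu_0|^2=1+2x^2$ gives

$$\|\Phi_x\|^2\le w(b\sqrt{1+2x^2})/w(b)\le e^{\sqrt2\,bx}.$$

Consider the Taylor remainder after the term $x^{2j}$. If $x\le\sqrt s/2$, sum the tail of the series. Otherwise, bound $\Phi_x$ and its Taylor polynomial separately. In both cases the remainder has norm at most

$$(Cx^2/s)^j+e^{bx/\sqrt2}\,1\{x>\sqrt s/2\}.\tag{19}$$

The Taylor polynomial cancels in (18). Under $G$, expression (19) is at most $(Cs)^j$. Under $K$, (10) gives $\int e^{0.9bx}dK\le Ce^{2\theta b}\le C^j$. Consequently $\int x^{2j}dK\le(Cj/b)^{2j}\le(Cs)^{2j}$. The second term of (19) integrates to at most $C^je^{-b\sqrt s/11}$, which is at most $(Cs)^j$ for small $s$.

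Thus (18) has norm at most $(Cs)^j$. Since $g\le e^{\theta b}g_{\nu_0,a}$, we conclude that $h^2\le(Cs)^{2j}$. The inequality $j\ge(1-\epsilon)bs/\pi-1$ completes the proof. $\square$

## 5. ASYMPTOTIC LIMITS TO ADAPTATION

The first theorem locates the threshold.

*Theorem 1.* For each $0<\alpha<\pi$, there are constants

$$0<\gamma_-(\alpha)\le\gamma_+(\alpha)\le[2\sin(\alpha/2)]^{-1}$$

with the following properties.

(a) Let $\lambda\le\gamma\log n$ with $\gamma<\gamma_-(\alpha)$. For large $n$, every trend in $\mathcal C(\alpha)$ and every $\kappa\in[1,\lambda]$,

$$\mathrm E|\hat\kappa-\kappa|\le\exp\Big[-\frac{c_{\alpha,\gamma}\log n}{\log(2+\kappa^{-1}\log n)}\Big].\tag{20}$$

Consequently (1) holds and $\kappa[R(\hat H_{Mon})-\tau]\le o(1)$, uniformly over these trends, these precisions and all orthogonal $U$.

(b) Let $\lambda\ge\gamma\log n$ with $\gamma>\gamma_+(\alpha)$. Then $\liminf\mathcal D_n(\mathcal C(\alpha))>0$. For bases as in Section 2.1, also $\liminf\mathcal R_n(\mathcal C(\alpha))>0$.

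(c) As $\alpha\to0$,

$$\gamma_-(\alpha)\sim\gamma_+(\alpha)\sim\frac{\pi}{2\alpha\log(1/\alpha)}.$$

*Proof.* Define $\gamma_-$ as the supremum of the values $\gamma$ for which the conclusions of (a) hold. Define $\gamma_+$ as the infimum of those for which the conclusions of (b) hold. The two sets of conclusions are incompatible, so $\gamma_-\le\gamma_+$. The consequences of (20) follow from Lemma 2 and the inequality $\kappa|\hat\kappa^{-1}-\kappa^{-1}|\le|\hat\kappa-\kappa|$.

To prove (20), work on the event (6), whose complement contributes at most $\lambda/n$. Put $a=\min(\kappa,\hat\kappa)$, $b=\max(\kappa,\hat\kappa)$ and $\Lambda=b^{-1}\log n$. Suppose that $\Lambda$ is at least a large constant $\Lambda_0(\alpha)$, and take $j=\lceil\log n/(4\log\Lambda)\rceil$. Then $j/b$ is large, $C_\alpha j/b\le\Lambda$, and

$$(b/C_\alpha j)^{2j}\ge n^{-2/3},\qquad j^qe^{Cb}\beta^{-j}\le\beta^{-j/2}.$$

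For large $n$, Lemma 5(a) and (6) force $b-a\le\beta^{-j/2}$. Since $b\ge\kappa$, this is a bound of the form (20). Hence $\gamma_-\ge1/\Lambda_0$.

Now let $s\le s_0(\epsilon)$ and $\gamma(1+4\epsilon)\ell(s)<1$. In the remaining case $\Lambda<\Lambda_0$, we have $\Lambda_0^{-1}\log n<b\le\gamma\log n$. Lemma 6 and (6) force $b-a\le e^{-c_1b}\le n^{-c_1/\Lambda_0}$. Thus (20) holds again, and

$$\gamma_-\ge[(1+4\epsilon)\ell(s)]^{-1}.\tag{21}$$

For (b), take $a=(1-\theta)\lambda$ and $b=\lambda$, and draw the $\mu_i$ independently from $K_{a,b}(\nu_0,\cdot)$. By (9), the data have exactly the law of the constant trend at precision $a$. By (10), the probability that some $\mu_i$ leaves the cap is at most $ne^{2\theta\lambda}/w(\lambda s)$. If $\gamma>1/s$ and $\theta$ is small, this tends to zero. Conditioning the prior on $\mathcal C(\alpha)$ shows that this class is confounded. Lemma 4 gives $\gamma_+\le1/s$.

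For $s\le s_0(\epsilon)$, draw the $\mu_i$ independently from the prior of Lemma 7 instead. The total variation distance is at most $\sqrt n\,h$, which tends to zero if $\gamma(1-2\epsilon)\ell(s)>1$. Lemma 4 gives $\gamma_+\le[(1-2\epsilon)\ell(s)]^{-1}$. Together with (21) and $s\sim\alpha$, this proves (c). $\square$

Well below the threshold, the exponent in (20) can be found exactly.

*Theorem 2.* Fix $0<\alpha<\pi$ and let $2\le\lambda=o(\log n)$. Then

$$\log\mathcal D_n(\mathcal C(\alpha))\sim-\frac{\log n}{\log(\lambda^{-1}\log n)}\,\log\cot(\alpha/4).$$

The estimator $\hat\kappa$ of Section 2.2 attains this exponent.

*Proof.* Put $\Lambda=\lambda^{-1}\log n$ and $j_\pm=\lfloor(1\pm\epsilon)\log n/(2\log\Lambda)\rfloor$ for fixed $0<\epsilon<1$. Then $j_\pm/\lambda\to\infty$, $j_\pm=o(\log n)$ and $\log(j_\pm/\lambda)\sim\log\Lambda$.

For $j=j_-$ and $b=\max(\kappa,\hat\kappa)\in[\lambda/2,\lambda]$, the lower bound on $h^2$ in Lemma 5(a) is $n^{-1+\epsilon+o(1)}$. Lemma 1 therefore gives

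$$\mathrm E|\hat\kappa-\kappa|\le j_-^qe^{C\lambda}\beta^{-j_-}+\lambda/n=\beta^{-(1+o(1))j_-}.$$

For $j=j_+$ and $b=\lambda$, Lemma 5(b) gives two priors with $nh^2\to0$. The two-point argument yields

$$\mathcal D_n\ge(1-o(1))\frac{b-a}{2b}=\beta^{-(1+o(1))j_+}.$$

Let $\epsilon\to0$. $\square$

Beran's theorem is stated over the set $\kappa n^{-1}|H|^2\le r$. This set is empty for large $\kappa$, because $n^{-1}|H|^2=A(\kappa)^2\to1$. A natural repair centers it at a pole:

$$\mathcal B(r)=\Big\{(\mu_i):\ \lambda n^{-1}\sum_i|\mu_i-\nu_0|^2\le r\Big\}.$$

On this class, no estimator satisfies hypothesis (1).

*Theorem 3.* For every $r>0$ and every sequence $\lambda\ge2$, $\liminf\mathcal D_n(\mathcal B(r))>0$. For bases as in Section 2.1, also $\liminf\mathcal R_n(\mathcal B(r))>0$.

*Proof.* With $a=(1-\theta)\lambda$ and $b=\lambda$, draw the $\mu_i$ independently from $K_{a,b}(\nu_0,\cdot)$. By (4) and (10), $\lambda\mathrm E|\mu_i-\nu_0|^2\le C\theta$. Since $|\mu_i-\nu_0|\le|\mu_i-y_i|+|y_i-\nu_0|$, (4) and (9) give $\lambda^2\mathrm E|\mu_i-\nu_0|^4\le C$. For small $\theta$, Chebyshev's inequality puts the trend in $\mathcal B(r)$ with probability tending to one. Condition on this event and apply Lemma 4. $\square$

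On $\mathcal B(r)$, the left side of (2) is at most $4r$. Theorem 3 thus shows that the limit zero in (2) cannot be relaxed to any positive bound, whatever estimator is used.

*Scope.* The positivity of $\gamma_-$ is invisible in the normal approximation to the Fisher-Langevin law. Consider normal errors of variance $\lambda^{-1}$, means in a ball of radius $\alpha$, and $\lambda=\gamma\log n$. The prior $N(0,\theta\lambda^{-1}I)$ keeps all $n$ means in the ball, with probability tending to one, whenever $\theta<\gamma\alpha^2/2$. Variance is then confounded with trend for every $\gamma>0$. On the sphere, the exponential tail (11) prevents this.

The upper bounds accordingly depend on the exact form of the error law. As in Beran (2000), the loss concerns the mean vectors before normalization. We have not proved that $\gamma_-(\alpha)=\gamma_+(\alpha)$ for fixed $\alpha$, only that their ratio tends to one as $\alpha\to0$.
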